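\documentclass[10pt,a4paper]{article}

\usepackage[margin=.825in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Wp}{\overline{W}}


\begin{document}

\title{Global stability of Monte Carlo receding horizon control: sample budgets and scaled rollouts for smooth Lipschitz plants with constant input matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study receding horizon control of a nonlinear diffusion when the input is computed from $N$ path integral rollouts of noise amplitude $\sigma$ and is held between updates. The plant has a constant input matrix, a drift with bounded first and second derivatives, and a bounded Lipschitz noise coefficient. The costs are smooth with quadratic growth, and the value function is assumed to satisfy a Lyapunov inequality. We give a controller for which a budget $\log N$ of order $1+|x|^2/\sigma^2$ makes any prescribed moment of the state decay exponentially to a bounded level, from every initial state and for all time. Letting $\sigma$ grow with the state, a \emph{fixed} number of rollouts suffices, and the same number serves for all small sampling periods. When the plant noise is matched to the input, the decay rate and ultimate bound certified for the exact controller are recovered to any tolerance. Nothing is assumed about the law of the Monte Carlo error. Conversely, with zero-mean rollouts and $\sigma^2\log N=o(|x|^2)$, such a global bound is impossible unless the uncontrolled drift already satisfies one.
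\end{abstract}

\section{Introduction}

In receding horizon control (RHC) a finite horizon problem is solved at the current state, the beginning of its solution is applied, and the procedure is repeated \cite{mayne}. For a class of stochastic problems the optimal input is a ratio of path integrals, which can be estimated from simulated trajectories, or rollouts \cite{kappen}. This is the basis of model predictive path integral (MPPI) control \cite{williams}. We ask when finitely many rollouts give the global estimate
\begin{equation}\label{goal}
\E|X_t|^p\leq \beta_1e^{-\vartheta t}|x_0|^p+\beta_2\qquad\text{for all }x_0\in\R^n,\ t\geq0,
\end{equation}
with positive constants $\beta_1,\beta_2,\vartheta$ that do not depend on $x_0$.

Our plants have a constant input matrix, a smooth Lipschitz drift and a bounded Lipschitz noise coefficient, and our costs are smooth with quadratic growth. The positive results assume a Lyapunov inequality for the value function, with rate $\lambda$ (Assumption \ref{ass}), and use a slightly lengthened horizon. We prove the following.

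\begin{description}[labelindent=0.5\parindent, leftmargin=2.5\parindent]
\item[1a] Scale the rollout noise by $\sigma$ and the temperature by $\sigma^2$. Apply the weighted average of the rollouts in a large bounded region, and one resampled rollout outside it. If $\log N\gtrsim1+|x|^2/\sigma^2$, then \eqref{goal} holds for any prescribed $p$, with $\vartheta$ as close to $p\lambda/2$ as desired. With matched noise, the ultimate bound certified for the exact controller is recovered as well (Theorem \ref{main}).

\item[1b] In particular, if $\sigma$ grows linearly with the state, a fixed $N$ suffices. It depends on neither the initial state, the operating time nor the sampling period (Corollary \ref{fixed}).

\item[1c] With matched noise, the ordinary weighted average, with no scaling or resampling, satisfies \eqref{goal} for $p=2$ when $\log N\gtrsim 1+|x|^2$ (Theorem \ref{plain}).

\item[\ 2] The order of these budgets is optimal. If $\sigma^2\log N=o(|x|^2)$, no weighting of zero-mean rollouts gives \eqref{goal}, unless the uncontrolled drift already does. With $\sigma$ and $N$ both fixed, every stabilisable, exponentially unstable linear plant with matched noise diverges almost surely (Theorem \ref{necessary}).
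\end{description}

Stability of exact stochastic RHC in continuous time was proved by Wei and Lecchini-Visintini \cite{wei}; see \cite{lu} for recent mean-square results based on linear-quadratic subproblems. Our starting point is the paper of Bertoli and Bishop \cite{bb}, whose final theorem states \eqref{goal} for the path integral estimator with fixed $N$ and $\sigma=1$. Their rate is at most a quarter of the certified rate of the exact controller. They also \emph{assume} that the Monte Carlo error is Gaussian, with bias and covariance bounded over the whole state space. Theorem \ref{necessary} shows that this hypothesis cannot just be deleted, since the conclusion is false for that algorithm already on an unstable linear-quadratic problem. Theorems \ref{main} and \ref{plain} remove both the hypothesis and the factor four by letting $\sigma$ or $N$ follow the state. Unlike \cite{bb}, we do not allow a state-dependent input matrix; an example in Section \ref{sec:nec} shows that some restriction of this kind is needed.

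The closest finite-sample results are in discrete time. Yoon and Kim treat linear \cite{yk1} and nonlinear \cite{yk2} plants with Gaussian noise. They bound the state over a finite operating time, on the event that it stays in a compact set, and the sample size depends on that set. Lei, Ne\v{s}i\'c and Pu \cite{lei} prove semi-global practical recurrence for deterministic plants with bounded inputs. Both nonlinear analyses allow more general input dependence than ours, but require the finite horizon problem to have a unique minimiser, which we do not. Other recent work concerns the feedback effect of the exploration covariance \cite{ito}, exit probabilities under warm starts \cite{hidden}, semi-global convergence of MPPI as an optimiser \cite{fiedler}, and sample complexity exponential in the horizon \cite{pan}. We know of no earlier proof of \eqref{goal} for a finite-sample path integral controller on unstable plants that does not postulate a bound on the sampling error.

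Several ingredients come from elsewhere. Homburger et al.\ \cite{homburger} scale covariance and temperature together, downwards, to approach deterministic control. State-dependent exploration appears in gradient-free optimisation \cite{zigzag}, and our scale update resembles zooming in quantised control \cite{brockett}. Drawing one sample according to its weight is Rubin's sampling/importance resampling \cite{rubin}. The size of our budget agrees with the principle that importance sampling needs $\log N$ of the order of a relative entropy \cite{chatterjee}. The term that handles a running maximum in our Lyapunov function is modelled on Burkholder's approach to Doob's inequality \cite{burkholder}.

Section 2 sets out the model. Section 3 shows that the Lyapunov inequality survives noise scaling and time discretisation. Section 4 contains the algorithm, the stability theorems and their converse. Section 5 discusses limitations.

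\section{Nonlinear Stochastic Receding Horizon Control and its Value Functions}

The plant is
\begin{equation}\label{plant}
dX_t=\big(f(X_t)+Bu_t\big)dt+g(X_t)\,d\Wp_t,\qquad X_0=x_0\in\R^n,
\end{equation}
where $u_t\in\R^m$, the matrix $B$ is constant and $\Wp$ is a standard Wiener process. The following modelling hypotheses are in force throughout.
\begin{itemize}[nosep]
\item $f$ is $C^2$ with bounded first and second derivatives, and $g$ is bounded and Lipschitz.
\item The costs $\ell,\phi:\R^n\to[0,\infty)$ are $C^2$ with bounded Hessians, $\nabla^2\phi$ is Lipschitz, and $\ell(x)\geq c_\ell|x|^2$ with $c_\ell>0$.
\end{itemize}
The noise is called \emph{matched} if $gg^\top=BB^\top$. Whether or not it is matched, the controller is designed for the model $dX=f(X)dt+B(u\,dt+dW)$, where $W$ is a standard Wiener process in $\R^m$. For this model let
$$
v_t(x):=\inf_u\E\Big[\phi(X_t)+\int_0^t\big(\ell(X_s)+\tfrac12|u_s|^2\big)ds\Big],\qquad X_0=x,
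$$
the infimum being over square integrable controls that are progressively measurable for the filtration of $W$. The subscript is the length of the horizon. We fix $T>0$ and write $v:=v_T$.\footnote{A problem with constant input matrix $h$, control cost $\frac12u^\top Ru$ and temperature $\gamma$, as in \cite{bb}, takes this form after setting $B=\sqrt\gamma hR^{-1/2}$, rescaling the input and dividing the costs by $\gamma$. The condition $\gamma hR^{-1}h^\top=gg^\top$ of \cite{bb} then says that the noise is matched.}

\begin{assumption}\label{ass}
There are $\lambda>0$ and $b\geq0$ such that $\partial_Tv_T(x)\leq\ell(x)-\lambda v(x)+b$ for all $x\in\R^n$.
\end{assumption}

The exact receding horizon control is $u^*=-B^\top\nabla v$. With matched noise, the Hamilton-Jacobi-Bellman equation shows that its generator satisfies $\mathcal Lv=\partial_Tv_T-\ell-\frac12|u^*|^2$. Assumption \ref{ass} therefore certifies
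\begin{equation}\label{ideal}
\E\, v(X_t)\leq e^{-\lambda t}v(x_0)+b/\lambda
\end{equation}
for the exact controller. This is our benchmark. The assumption is weaker than the monotonicity condition $\partial_Tv_T\leq0$ of \cite{bb}; see Proposition \ref{verify}.\footnote{Some relaxation is needed when $B\neq0$. Monotonicity would give $\E\int_0^\infty|X_t|^2dt<\infty$ under $u^*$. Since the closed-loop drift has linear growth, It\^o's formula would then give $\E|X_t|^2\geq t\tr(BB^\top)-C(1+\sqrt t)$, a contradiction.}

We next define the value functions that the rollouts see. For $\Delta\in(0,1]$ put $[s]:=\Delta\lfloor s/\Delta\rfloor$, and for $\Delta=0$ put $[s]:=s$. Given a continuous path $\omega$ in $\R^m$ with $\omega_0=0$, let
$$
Z_t=x+\int_0^tf(Z_{[s]})ds+B\omega_t,\qquad S_t(x,\omega):=\phi(Z_t)+\int_0^t\ell(Z_{[s]})ds .
$$
For $\sigma\geq1$ take $\omega=\sigma W$ and set
$$
G_t:=e^{-S_t(x,\sigma W)/\sigma^2},\qquad V^\sigma_t(x):=-\sigma^2\log\E G_t,\qquad d\Q_t:=\frac{G_t}{\E G_t}\,d\PP .
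$$
The dependence on $\Delta$ is suppressed. We write $\|\cdot\|_p$ for $L^p$ norms, and
$$
\jb{x}:=(1+|x|^2)^{1/2},\qquad M:=|x|+\sigma .
$$
Unless stated otherwise, $C$ denotes a constant that may change from line to line. It depends only on $f,B,g,\ell,\phi,T,\lambda,b$, on the forgetting rate $\mu$ of Section 4, and on the order of any moment being estimated.

\begin{lemma}\label{bounds}
For $\Delta\in[0,1]$, $\sigma,\sigma'\geq1$ and $0\leq t\leq T+1$:
\begin{enumerate}[label=(\alph*),nosep]
\item $0\leq V_t^\sigma(x)\leq CM^2$, $\ |\nabla V^\sigma_t(x)|\leq CM$, and $-CM^2I\preceq\nabla^2V^\sigma_t(x)\preceq CMI$;
\item $|V_t^\sigma(x)-V_t^{\sigma'}(x)|\leq C|\sigma-\sigma'|(|x|+\sigma+\sigma')$ and $|V^1_t(x)-v_t(x)|\leq C\sqrt\Delta\jb x^2$;
\item $\E_{\Q_t}\sup_{s\leq t}|Z_s|^2\leq CM^2$, and $\E_{\Q_t}|Z_s-Z_\tau|^2\leq CM^2|s-\tau|$ for $s,\tau\leq t$;
\item $\jb x^2\leq C(1+v(x))$.
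\end{enumerate}
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

In particular, $V_t^1=v_t$ when $\Delta=0$.

\section{Robustness of the Lyapunov Inequality to Noise Scaling and Discretisation}

Lemma \ref{bounds}(b) compares values, whereas Assumption \ref{ass} concerns a derivative. We connect the two by a one-sided estimate in the horizon.

\subsection{Variation of the Horizon}

Define
$$
A_t:=\ell(Z_{[t]})+\nabla\phi(Z_t)^\top f(Z_{[t]})-\tfrac12|B^\top\nabla\phi(Z_t)|^2+\tfrac{\sigma^2}2\tr\big[B^\top\nabla^2\phi(Z_t)B\big].
$$

\begin{lemma}\label{horizon}
The map $t\mapsto V^\sigma_t(x)$ is continuous and piecewise $C^1$, and it is $C^1$ if $\Delta=0$. For $0\leq s<t\leq T+1$, with $t$ off the time grid, we have $\partial_tV_t^\sigma=\E_{\Q_t}A_t$, $|\partial_tV_t^\sigma|\leq CM^2$ and
\begin{equation}\label{semi}
\partial_tV^\sigma_t(x)\leq\frac{V^\sigma_t(x)-V^\sigma_s(x)}{t-s}+CM^2\sqrt{t-s+\Delta}+C(\sigma^2-1).
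\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula gives
$$
dG_t=-\sigma^{-2}G_tA_t\,dt-\sigma^{-1}G_t\nabla\phi(Z_t)^\top B\,dW_t .
$$
Since $G_t\leq1$, the stochastic integral is a martingale. Taking expectations gives the regularity and the formula for the derivative, and Lemma \ref{bounds}(c) gives its bound.

The same equation shows that $G_t\exp(\sigma^{-2}\int_s^tA_\tau d\tau)$, $t\geq s$, is a nonnegative local martingale. Its mean is thus at most $\E G_s$. Dividing by $\E G_t$ and using Jensen's inequality under $\Q_t$, we get
$$
\E_{\Q_t}\int_s^tA_\tau\,d\tau\leq V_t^\sigma(x)-V_s^\sigma(x).
$$
For $\tau\in[s,t]$, writing $\sigma^2=1+(\sigma^2-1)$ in the trace term gives
$$
|A_t-A_\tau|\leq C\big(1+\sup_{[0,t]}|Z|\big)\big(|Z_t-Z_\tau|+|Z_{[t]}-Z_{[\tau]}|\big)+C(\sigma^2-1).
$$
Now take expectations under $\Q_t$, apply Lemma \ref{bounds}(c), and average over $\tau$.
\end{proof}

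The formula for the derivative shows that the two usual designs, a Lyapunov terminal cost \cite{mayne} and a long horizon \cite{grimm}, both lead to Assumption \ref{ass}.

\begin{proposition}\label{verify}
Let $c_v$ be such that $v(x)\leq c_v(1+|x|^2)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\partial_Tv_T\leq b_0$ for some $b_0\geq0$, then Assumption \ref{ass} holds with $\lambda=c_\ell/c_v$ and $b=b_0+c_\ell$. Such a $b_0$ exists for every $T$ if $\ell+\nabla\phi^\top f-\frac12|B^\top\nabla\phi|^2$ is bounded above.
\item Suppose there is $a>0$ such that, for every $x_0$ and $t$, some control for $\dot x=f(x)+Bu$ achieves $|x_t|^2+\int_0^t(|x_s|^2+|u_s|^2)ds\leq a(|x_0|^2+1+t)$. Then Assumption \ref{ass} holds for all sufficiently large $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from $\ell-(c_\ell/c_v)v\geq-c_\ell$ and $\partial_Tv_T=\E_{\Q_T}A_T$.

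For (b), take $\sigma=1$, $\Delta=0$ and $T>1$. In this proof only constants written $C_T$ depend on $T$. Applying the given control in open loop and using Gronwall's inequality, we find $v_t(x)\leq C|x|^2+C_T$ for $t\leq T$. By the Markov property, the density of $\Q_T$ restricted to the events up to time $t$ is
$$
\exp\Big(v_T(x)-\int_0^t\ell(Z_s)ds-v_{T-t}(Z_t)\Big).
$$
The relative entropy of this restriction is nonnegative and nondecreasing in $t$. Hence $j(t):=\E_{\Q_T}v_{T-t}(Z_t)$ is nonincreasing, and $c_\ell\int_0^T\E_{\Q_T}|Z_s|^2ds\leq v_T(x)$. It follows that
$$
(T-1)\,j(T-1)\leq\int_0^{T-1}j(t)\,dt\leq C|x|^2+C_T .
$$
Given the path up to $T-1$, the $\Q_T$-mean of $A_T$ is $\partial_tv_t(Z_{T-1})|_{t=1}$. By Lemmas \ref{horizon} and \ref{bounds}(d), applied with horizon $1$, this is at most $C(1+v_1(Z_{T-1}))$. Thus $\partial_Tv_T(x)\leq C|x|^2/(T-1)+C_T$. For large $T$ the right side is at most $\frac12c_\ell|x|^2+C_T$, and we may take $\lambda=c_\ell/(2c_v)$.
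\end{proof}

\subsection{Scaling and Discretisation Errors}

From now on $\delta\in(0,\frac12]$ is a tolerance, taken small enough in terms of the data, and
\begin{equation}\label{par}
\epsilon:=\delta^3,\qquad 0<\Delta\leq\delta^8,\qquad K:=\lceil(T+\delta^2)/\Delta\rceil,\qquad V^\sigma:=V^\sigma_{(K-1)\Delta}.
\end{equation}
The rollout horizon $K\Delta$ slightly exceeds $T$. This lets us work from Assumption \ref{ass} at the single horizon $T$.

\begin{proposition}\label{transfer}
Suppose Assumption \ref{ass} holds. If $y\geq\jb x$ and $1\leq\sigma\leq\max\{1,\epsilon y\}$, then $|V^\sigma(x)-v(x)|\leq C\delta^2y^2$ and
$$
V^\sigma_{K\Delta}(x)-\Delta\ell(x)\leq V^\sigma(x)+\Delta\big(b-\lambda v(x)+C\delta yM\big).
$$
\end{proposition}

\begin{proof}
We have $\sigma-1\leq\epsilon y$, $\sqrt\Delta\leq\epsilon$ and $\jb x\leq M\leq2y$. Lemma \ref{bounds}(b) therefore gives
\begin{equation}\label{close}
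|V^\sigma_t(x)-v_t(x)|\leq C\epsilon yM,\qquad t\leq T+1.
\end{equation}
Together with $|\partial_tv_t|\leq C\jb x^2$, this proves the first claim.

Let $q(t):=(v_t(x)-v_T(x))/(t-T)$ for $t>T$. By \eqref{semi} with $\sigma=1$ and $\Delta=0$,
$$
q'(t)=\frac{\partial_tv_t(x)-q(t)}{t-T}\leq\frac{C\jb x^2}{\sqrt{t-T}},\qquad\text{so}\qquad q(t)\leq\partial_Tv_T(x)+C\jb x^2\sqrt{t-T}.
$$
If $(K-1)\Delta<t<K\Delta$, then $\delta^2/2\leq t-T\leq2\delta^2$. Using \eqref{semi} with $s=T$, then \eqref{close} and $\sigma^2-1\leq2\epsilon yM$, we obtain
$$
\partial_tV^\sigma_t(x)\leq q(t)+C\epsilon\delta^{-2}yM+C\delta M^2+C\epsilon yM\leq\partial_Tv_T(x)+C\delta yM .
$$
Integrate over this interval and apply Assumption \ref{ass}.
\end{proof}

\section{Monte Carlo Methods for Globally Stabilising Control}

A \emph{scale function} is a nondecreasing, $\epsilon$-Lipschitz function $\chi:[0,\infty)\to[1,\infty)$ that equals $1$ on $[0,1/\epsilon]$. The smallest is $\chi\equiv1$ and the largest is $\chi(y)=\max\{1,\epsilon y\}$. Our constants do not depend on the choice of $\chi$.

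The controller is given in Table \ref{alg}. We write $t_k:=k\Delta$ and $x_k:=X_{t_k}$, and $\F_k$ denotes the history up to $t_k$, before the new rollouts are drawn.

\begin{table}[!ht]
\noindent\rule{\textwidth}{1pt}
\caption{Path Integral Control with Scaled Rollouts}\label{alg}
\noindent\rule{\textwidth}{1pt}
{\small
\begin{description}
\item[Data:] the parameters \eqref{par}, a scale function $\chi$, a forgetting rate $\mu\geq\lambda$, and $y_{-1}:=0$.
\item[Update at $t_k$:] \hfill
\begin{enumerate}
\item Set $y_k:=\max\{\jb{x_k},(1-\mu\Delta)y_{k-1}\}$ and $\sigma_k:=\chi(y_k)$. Choose an $\F_k$-measurable sample size $N_k$.
\item For $i=1,\dots,N_k$, using fresh independent standard Gaussian vectors $\xi^i_1,\dots,\xi^i_K$, compute
$$
Z_0^i=x_k,\qquad Z^i_{j+1}=Z^i_j+\Delta f(Z^i_j)+\sigma_k\sqrt\Delta B\xi^i_{j+1}.
$$
\item Set $G^i:=\exp\big(-\sigma_k^{-2}[\phi(Z^i_K)+\Delta\sum_{j<K}\ell(Z^i_j)]\big)$ and $w_i:=G^i/\sum_lG^l$.
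\item If $y_k\leq1/\epsilon$, \emph{average}: $\zeta_k:=\bar\xi:=\sum_iw_i\xi^i_1$.\\ Otherwise \emph{resample}: draw an index $J$ with probabilities $(w_i)$ and set $\zeta_k:=\xi^J_1$.
\item Command the input $\sigma_k\zeta_k/\sqrt\Delta$ on $[t_k,t_{k+1})$.
\end{enumerate}
\end{description}}
\noindent\rule{\textwidth}{1pt}
\end{table}

While $y_k\leq1/\epsilon$, this is the estimator of \cite{kappen,bb} with horizon $K\Delta$, the three time steps of \cite{bb} being set equal to $\Delta$. We also allow an implementation error. The plant receives
$$
u_t=\sigma_k\zeta_k/\sqrt\Delta+e_k,\qquad |e_k|\leq\delta\jb{x_k},
$$
where $e_k$ may depend on $\F_k$ and on the draws made at $t_k$. The sample budget is
\begin{equation}\label{budget}
N_k\geq\delta^{-4}\exp\Big(C_0\Big(1+\frac{|x_k|^2}{\sigma_k^2}\Big)\Big),
\end{equation}
with a constant $C_0$, depending only on the data, that is fixed in the proof of Proposition \ref{sampling}.

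\subsection{Sampling Errors over One Period}

In this subsection we condition on $\F_k$ and drop the index $k$. Let $\nu$ be the standard Gaussian measure on $\R^m$, and put
$$
\kappa:=\frac{\sqrt\Delta M}{\sigma},\qquad F(z):=V^\sigma\big(x+\Delta f(x)+\sigma\sqrt\Delta Bz\big),\qquad r:=\frac{e^{-F/\sigma^2}}{\int e^{-F/\sigma^2}d\nu},\qquad \bar z:=\int z\,r\,d\nu .
$$
Note that $\kappa\geq\sqrt\Delta$. Conditioning a rollout on its first increment gives
\begin{equation}\label{bellman}
V^\sigma_{K\Delta}(x)-\Delta\ell(x)=-\sigma^2\log\int e^{-F/\sigma^2}d\nu=\int Fr\,d\nu+\sigma^2\int r\log r\,d\nu\geq\int Fr\,d\nu .
\end{equation}
By Lemma \ref{bounds}(a),
\begin{equation}\label{gradF}
|\nabla F(z)|\leq C\sigma^2(\kappa+\Delta|z|).
\end{equation}

The value function changes by $O(\sqrt\Delta)$ over one period, while its expected decrease is only $O(\Delta)$. For $N$ to be independent of $\Delta$, the error in the law of the resampled increment should therefore carry a factor $\sqrt\Delta$ of its own. Part (a) below supplies this factor.

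\begin{proposition}\label{sampling}
Suppose \eqref{budget} holds, and let $r_N$ be the density of $\xi^J_1$ with respect to $\nu$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|r_N-r\|_{L^2(\nu)}\leq C\delta\kappa$, and hence $|\E\bar\xi-\bar z|\leq C\delta\kappa$;
\item if $\zeta$ is $\xi_1^J$, or $\bar\xi$, or has law $r\,d\nu$, then $|\E\zeta|\leq C\kappa$ and $\|\zeta\|_p\leq C(1+\kappa)$ for each $p\geq2$;
\item $\|\bar\xi-\bar z\|_2\leq C\delta(1+\kappa)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\psi:=\E G^1$. Lemma \ref{bounds}(a) gives $\psi\geq\exp(-CM^2/\sigma^2)$. We fix $C_0$ so that \eqref{budget} implies $\psi\geq N^{-1/8}$. It also implies $N^{-1/4}\leq\delta$. Put $\Sigma:=\sum_{i\geq2}G^i$ and $\Omega_0:=\{\Sigma\geq N\psi/2\}$. Since $0<G^i\leq1$, Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\|\Sigma/N-\psi\|_4\leq CN^{-1/2},\qquad \PP(\Omega_0^c)\leq e^{-N\psi^2/8}\leq e^{-N^{3/4}/8}.
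\end{equation}

(a) Write $G=G^1$. By exchangeability,
$$
r_N(z)=\E\Big[\frac{NG}{G+\Sigma}\,\Big|\,\xi^1_1=z\Big],\qquad r(z)=\E\Big[\frac G\psi\,\Big|\,\xi^1_1=z\Big].
$$
Differentiating in $z$ gives
$$
\nabla(r_N-r)(z)=\E\big[\Theta\,\nabla_z\log G\mid\xi^1_1=z\big],\qquad \Theta:=G\Big(\frac{N\Sigma}{(G+\Sigma)^2}-\frac1\psi\Big).
$$
Here $\nabla_z\log G$ is $-\sigma^{-1}\sqrt\Delta B^\top$ times the gradient of the remaining cost with respect to $Z_1^1$. The pathwise bound \eqref{path} in the appendix justifies the differentiation and gives $\|\nabla_z\log G\|_4\leq C\kappa$.

The function $(a,s)\mapsto a/(a+s)^2$ is $C\psi^{-2}$-Lipschitz on $\{a\geq\psi/2,\ s\geq0\}$. Comparing its values at $(\Sigma/N,G/N)$ and $(\psi,0)$ shows that $|\Theta|\leq C\psi^{-2}(|\Sigma/N-\psi|+1/N)$ on $\Omega_0$. Everywhere, $|\Theta|\leq N$. So \eqref{hoeff} yields $\|\Theta\|_4\leq CN^{-1/4}\leq C\delta$. As $r_N-r$ has $\nu$-mean zero, the Gaussian Poincar\'e inequality gives
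$$
\|r_N-r\|_{L^2(\nu)}\leq\|\nabla(r_N-r)\|_{L^2(\nu)}\leq C\delta\kappa .
$$
The second claim follows because $\bar\xi$ is the conditional mean of $\xi^J_1$ given the rollouts.

(b) We have $\nabla r=-r\nabla F/\sigma^2$. Let $I_p:=\int|z|^pr\,d\nu$, which is finite because $r$ is bounded. Gaussian integration by parts and \eqref{gradF} give
$$
I_p\leq(m+p-2)I_{p-2}+C\kappa I_{p-1}+C\Delta I_p,\qquad \bar z=-\sigma^{-2}\int r\,\nabla F\,d\nu .
$$
For small $\Delta$, H\"older's inequality yields $I_p^{1/p}\leq C(1+\kappa)$, and then $|\bar z|\leq C\kappa$. These bounds pass to $\xi^J_1$ by (a) and the Cauchy-Schwarz inequality, and to $\bar\xi$ by Jensen's inequality.

(c) Write $\bar\xi-\bar z=\sum_iG^i(\xi^i_1-\bar z)/\sum_iG^i$. The terms of the numerator are independent and centred, with $L^2$ norm at most $C(1+\kappa)$. The contribution of $\Omega_0$ to $\|\bar\xi-\bar z\|_2$ is thus at most $C(1+\kappa)/(\psi\sqrt N)$. By (b), that of $\Omega_0^c$ is at most $C(1+\kappa)\PP(\Omega_0^c)^{1/4}$. Both are at most $C\delta(1+\kappa)$.
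\end{proof}

Write $X':=X_{t_{k+1}}$ for the next state.

\begin{proposition}\label{step}
Suppose Assumption \ref{ass} and \eqref{budget} hold. Then, for each $p\geq2$,
\begin{equation}\label{move}
|\E X'-x|\leq C\Delta M,\qquad \Big\|\sup_{t_k\leq t\leq t_{k+1}}|X_t-x|\Big\|_p\leq C(\sigma\sqrt\Delta+\Delta M)\leq C\sqrt\Delta M,
\end{equation}
and
\begin{equation}\label{descent}
\E V^\sigma(X')\leq V^\sigma(x)+\Delta\big(b'-\lambda v(x)+C\delta yM\big),
\end{equation}
where $b'=b$ if the noise is matched, and $b'=b+C\delta^{-6}$ in general.
\end{proposition}

\begin{proof}
Gronwall's inequality, the Burkholder-Davis-Gundy inequality and Proposition \ref{sampling}(b) give the second bound in \eqref{move}. Write
$$
X'=x+\Delta f(x)+\sigma\sqrt\Delta B\zeta+\Xi+\rho,\qquad \Xi:=\int_{t_k}^{t_{k+1}}g(X_t)d\Wp_t,\qquad \rho:=\int_{t_k}^{t_{k+1}}(f(X_t)-f(x))dt+\Delta Be .
$$
Given $\zeta$, the vector $\Xi$ is centred. Moreover $\|\Xi\|_p\leq C\sqrt\Delta$ and $\|\rho\|_p\leq C\delta\Delta M$. Since $\sigma\sqrt\Delta|\E\zeta|\leq C\Delta M$, the first bound in \eqref{move} follows. The gradient bound of Lemma \ref{bounds}(a) gives
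\begin{equation}\label{droprho}
\E V^\sigma(X')\leq\E V^\sigma(X'-\rho)+C\delta\Delta M^2 .
\end{equation}
Everything so far holds for either choice of $\zeta$ at any state. By \eqref{droprho}, \eqref{bellman} and Proposition \ref{transfer}, we obtain \eqref{descent} with $b'=b$ whenever
\begin{equation}\label{enough}
\E V^\sigma(X'-\rho)\leq\int Fr\,d\nu+C\delta\Delta yM .
\end{equation}

\emph{Resampling.} The upper Hessian bound gives $\E V^\sigma(X'-\rho)\leq\int Fr_N\,d\nu+C\Delta M$. Here $M\leq\epsilon yM$, because $y>1/\epsilon$. By \eqref{gradF} and Proposition \ref{sampling}(a),
$$
\int F(r_N-r)\,d\nu=\int(F-F(0))(r_N-r)\,d\nu\leq C\sigma^2\kappa\cdot\delta\kappa=C\delta\Delta M^2 .
$$
This proves \eqref{enough}.

\emph{Averaging with matched noise.} Now $\sigma=1$, $M\leq2/\epsilon$ and $\kappa\leq2\delta$. By L\'evy's characterisation, $\Xi$ is independent of the rollouts and has the law of $\sqrt\Delta B\eta$ with $\eta\sim\nu$. Thus $\E V^1(X'-\rho)=\E F(\bar\xi+\eta)$, with $\eta$ independent of $\bar\xi$.

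Write $F(z)=F(0)+a^\top z+\widetilde F(z)$ with $a=\nabla F(0)$. Lemma \ref{bounds}(a) gives $|a|\leq C\kappa$ and $|\nabla^2F(z)|\leq C\kappa^2(1+|z|)^2$. Hence $|\widetilde F|+|\nabla\widetilde F|\leq C\kappa^2(1+|z|)^4$. Also $|F(z)-F(0)|\leq C\kappa(1+|z|^2)$ by \eqref{gradF}, so $r\leq Ce^{|z|^2/8}$ for small $\delta$. The Poincar\'e inequality then gives $\|r-1\|_{L^2(\nu)}\leq\|r\nabla F\|_{L^2(\nu)}\leq C\kappa$. Finally, $\|\bar\xi\|_2\leq C\delta$ and $\|\bar\xi\|_8\leq C$ by Proposition \ref{sampling}. Each of the three terms on the right of
$$
\E F(\bar\xi+\eta)-\int Fr\,d\nu=a^\top(\E\bar\xi-\bar z)+\E\big[\widetilde F(\bar\xi+\eta)-\widetilde F(\eta)\big]+\int\widetilde F\,(1-r)\,d\nu
$$
is therefore at most $C\delta\kappa^2=C\delta\Delta M^2$. This proves \eqref{enough}.

\emph{Averaging with general noise.} Here $\|X'-x\|_p\leq C\sqrt\Delta$. Taylor's formula at $x$, \eqref{move} and Lemma \ref{bounds}(a) give $\E V^1(X')\leq V^1(x)+C\Delta M^2$. Since $M^2+v(x)\leq C\delta^{-6}$, we get \eqref{descent} directly.
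\end{proof}

\subsection{Global Stability}

The following is our main result.

\begin{theorem}\label{main}
Suppose the modelling hypotheses and Assumption \ref{ass} hold, and fix $p>0$ and $\mu\geq\lambda$. There are $\delta_0,C>0$ with the following property. Let $0<\delta\leq\delta_0$ and $0<\Delta\leq\delta^8$, let $\chi$ be any scale function, and let the sample sizes satisfy \eqref{budget}. Put $\theta:=\lambda-C\delta>0$. Then the plant \eqref{plant}, under the controller of Table \ref{alg} with errors $|e_k|\leq\delta\jb{x_k}$, satisfies
\begin{equation}\label{moments}
\E|X_t|^p\leq Ce^{-p\theta t/2}|x_0|^p+C\delta^{-3p}\qquad\text{for all }x_0\in\R^n,\ t\geq0 .
\end{equation}
If the noise is matched, the factor $\delta^{-3p}$ may be omitted, and moreover
\begin{equation}\label{sharp}
\E\,v(X_t)\leq(1+C\delta)e^{-\theta t}v(x_0)+\frac b\lambda+C\delta\qquad\text{for all }x_0\in\R^n,\ t\geq0 .
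\end{equation}
\end{theorem}

\begin{proof}
Throughout, $\theta$ denotes $\lambda-C\delta$ for a constant $C$ that may increase finitely many times. Inequality \eqref{descent} keeps $\sigma$ frozen, so we must pay for changes of scale. Define
$$
U(x,y):=1+V^{\chi(y)}(x)+\delta\,\Gamma(x,y),\qquad \Gamma(x,y):=(y-2\jb x)^2,\qquad U_k:=U(x_k,y_k).
$$
For $y\geq\jb x$ we have $\frac12y^2-4\jb x^2\leq\Gamma\leq y^2$. Proposition \ref{transfer} and Lemma \ref{bounds}(d) then give, for small $\delta$,
\begin{equation}\label{equiv}
(1-C\delta)(1+v(x))+\tfrac14\delta y^2\leq U(x,y)\leq1+v(x)+\tfrac32\delta y^2 .
\end{equation}
Since $M\leq2\jb x+\epsilon y$, it follows that $M^2+\delta y^2\leq CU$. We condition on $\F_k$, drop the index $k$, and put $\bar y:=(1-\mu\Delta)y$ and $D:=U(X',\bar y)-U(x,y)$.

\emph{Step 1: raising the scale does not increase $U$.} Suppose $y':=y_{k+1}>\bar y$, so that $y'=\jb{X'}$. Then
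$$
\Gamma(X',y')-\Gamma(X',\bar y)\leq-2y'(y'-\bar y),\qquad V^{\chi(y')}(X')-V^{\chi(\bar y)}(X')\leq C\epsilon y'(y'-\bar y),
$$
the latter by Lemma \ref{bounds}(b). As $C\epsilon\leq2\delta$ for small $\delta$, we have in all cases
\begin{equation}\label{reset}
U_{k+1}\leq U+D .
\end{equation}

\emph{Step 2: the drift.} By Lemma \ref{bounds}(b), replacing $\chi(y)$ by $\chi(\bar y)$ changes $\E V^{\chi(y)}(X')$ by at most $C\epsilon\Delta yM$. By \eqref{move} and the convexity of $\jb\cdot$,
$$
\E\jb{X'}\geq\jb x-C\Delta M,\qquad \E\jb{X'}^2\leq\jb x^2+C\Delta M^2 .
$$
Expanding the square in $\Gamma$ gives $\E\Gamma(X',\bar y)-\Gamma(x,y)\leq\Delta\big(-(2\mu-\mu^2\Delta)y^2+CyM\big)$. Combining these bounds with \eqref{descent},
$$
\E D\leq\Delta\big(b'-\lambda v(x)-(2\mu-\mu^2\Delta)\delta y^2+C\delta yM\big).
$$
Young's inequality gives $CyM\leq(\mu/4+C\epsilon)y^2+C\jb x^2$. Using $\mu\geq\lambda$ and \eqref{equiv}, we conclude that
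\begin{equation}\label{drift}
\E D\leq\Delta\big(b'-\lambda v(x)-\tfrac32\lambda\delta y^2+C\delta\jb x^2\big)\leq\Delta(b'+\lambda-\theta U).
\end{equation}

\emph{Step 3: proof of \eqref{sharp}.} Here $b'=b$. Let $L:=(b+\lambda)/\theta$, so that $1\leq L\leq1+b/\lambda+C\delta$. Iterating \eqref{reset} and \eqref{drift} gives $\E U_k\leq L+(1-\theta\Delta)^k(U_0-L)$. Since $y_0=\jb{x_0}$, \eqref{equiv} gives $U_0-L\leq(1+C\delta)v(x_0)+C\delta$. For $t\in[t_k,t_{k+1}]$, \eqref{move} and \eqref{equiv} give
\begin{equation}\label{between}
\E[1+v(X_t)\mid\F_k]\leq1+v(x_k)+C\sqrt\Delta M^2\leq(1+C\delta)U_k .
\end{equation}
These three bounds prove \eqref{sharp}.

\emph{Step 4: higher moments.} Let $q:=\max\{2,p/2\}$. Conditionally on $\F_k$, Lemma \ref{bounds} and \eqref{move} give
$$
\|D\|_q\leq C\sigma\sqrt\Delta(M+\delta y)+C\Delta(M^2+\delta y^2)\leq C\sqrt\Delta\big(\sqrt U+\delta U\big),
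$$
where we used $\sigma\leq1+\epsilon y\leq1+C\delta\sqrt U$. In particular $\|D\|_q\leq CU$. Now
$$
(U+D)^q\leq U^q+qU^{q-1}D+C(U^{q-2}D^2+|D|^q).
$$
With \eqref{reset} and \eqref{drift}, this yields
$$
\E[U_{k+1}^q\mid\F_k]\leq(1-q\theta\Delta)U_k^q+C(1+b')\Delta U_k^{q-1}.
$$
Take expectations, and use $\E U_k^{q-1}\leq\|U_k\|_q^{q-1}$ and the inequality $1+qs\leq(1+s)^q$ for $s\geq-1$. We obtain
$$
\|U_{k+1}\|_q\leq(1-\theta\Delta)\|U_k\|_q+C(1+b')\Delta,\qquad\text{so}\qquad \|U_k\|_q\leq e^{-\theta t_k}U_0+C(1+b').
$$
Finally, $U_0\leq C\jb{x_0}^2$, and $\E[|X_t|^{2q}\mid\F_k]\leq CU_k^q$ on $[t_k,t_{k+1}]$ by \eqref{move}. Since $p\leq2q$, we get $\E|X_t|^p\leq Ce^{-p\theta t/2}|x_0|^p+C(1+b')^{p/2}$. This gives both forms of \eqref{moments}.
\end{proof}

Estimate \eqref{sharp} reproduces the benchmark \eqref{ideal}, up to $O(\delta)$, in its rate, its prefactor and its ultimate bound. The largest scale function achieves this with a constant budget.

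\begin{corollary}\label{fixed}
In the setting of Theorem \ref{main}, take $\chi(y)=\max\{1,\epsilon y\}$. Then all its conclusions hold with any constant sample size
$$
N\geq\delta^{-4}\exp\big(C_0(1+\delta^{-6})\big),
$$
for every $\Delta\in(0,\delta^8]$. In particular, every plant that satisfies the modelling hypotheses and the condition of Proposition \ref{verify}(b) can be stabilised, in the sense of \eqref{goal}, with a fixed number of rollouts. It suffices to take $T$ large, and $\phi=0$ is allowed.
\end{corollary}

\begin{proof}
We have $|x_k|/\sigma_k\leq y_k/\sigma_k\leq\delta^{-3}$, so \eqref{budget} holds at every update.
\end{proof}

At the other extreme we may keep the original estimator and let only the sample size vary. The difficulty is that the average of several good rollouts can be a poor input. We show that the plant noise makes such states rare enough.

\begin{theorem}\label{plain}
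Suppose the modelling hypotheses and Assumption \ref{ass} hold and the noise is matched. In Table \ref{alg} take $\sigma_k=1$ and $\zeta_k=\bar\xi$ at \emph{every} update, with $N_k\geq\delta^{-4}\exp(C_0(1+|x_k|^2))$. There are $\delta_0,C>0$ such that, for $0<\delta\leq\delta_0$ and $0<\Delta\leq\delta^8$,
$$
\E\,v(X_t)\leq(1+C\delta)e^{-(\lambda-C\delta)t}v(x_0)+\frac{C}{\delta^3\Delta}\qquad\text{for all }x_0\in\R^n,\ t\geq0 .
$$
In particular, \eqref{goal} holds with $p=2$ and $\vartheta=\lambda-C\delta$.
\end{theorem}

\begin{proof}
By L\'evy's characterisation we may take $g=B$. We keep $y_k$ and $U$, with $\chi\equiv1$ and $\mu=\lambda$, for the analysis only. Let $R(x):=\int|z-\bar z|^2r\,d\nu$. Compare $F(\bar\xi+\eta)$ with $F(z)$, where $z$ has law $r\,d\nu$. By \eqref{gradF} and Proposition \ref{sampling},
$$
\E F(\bar\xi+\eta)-\int Fr\,d\nu\leq C\kappa\big(1+\delta\kappa+R(x)^{1/2}\big)\leq C\delta\kappa^2+\frac{1+R(x)}\delta .
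$$
Thus \eqref{enough} holds with the extra term $(1+R(x))/\delta$. Steps 1 and 2 above give
\begin{equation}\label{withR}
\E[U_{k+1}\mid\F_k]\leq(1-\theta\Delta)U_k+(b+\lambda)\Delta+\frac{1+R(x_k)}\delta .
\end{equation}

We now bound the mean of $R(X')$. Let $H(w):=-\log\int e^{-V^1(w+\sqrt\Delta Bz)}\nu(dz)$. At $w=x+\Delta f(x)$, a shift of the integration variable gives
$$
H(w+\sqrt\Delta Ba)=\tfrac12|a|^2-\log\int e^{a^\top z-F(z)}\nu(dz).
$$
Taking the Laplacian at $a=0$ gives $R(x)=m-\Delta\tr[B^\top\nabla^2H(w)B]$. By \eqref{bellman}, $H(x+\Delta f(x))=V^1_{K\Delta}(x)-\Delta\ell(x)$. The inverse of $x\mapsto x+\Delta f(x)$ has first derivative $I+O(\Delta)$ and second derivative $O(\Delta)$. So the chain rule and Lemma \ref{bounds}(a) give
\begin{equation}\label{Rbound}
R(x)\leq m-\Delta\tr\big[B^\top\nabla^2V^1_{K\Delta}(x)B\big]+C\Delta^2\jb x^2 .
\end{equation}
Fix the input on $[t_k,t_{k+1})$ and replace $\Wp_t$ by $\Wp_t+(t-t_k)a$ there. The Jacobian $\Pi$ of $X'$ with respect to $a$ satisfies $|\Pi-\Delta B|\leq C\Delta^2$. Differentiating the Cameron-Martin formula at $a=0$ gives
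$$
\E\tr\big[B^\top\nabla^2V^1_{K\Delta}(X')\Pi\big]=\E\big[(\Wp_{t_{k+1}}-\Wp_{t_k})^\top B^\top\nabla V^1_{K\Delta}(X')\big].
$$
After averaging over the input, the right side has modulus at most $C\sqrt\Delta M=C\kappa$. By \eqref{Rbound} and Lemma \ref{bounds}(a),
$$
\frac{1+\E[R(X')\mid\F_k]}\delta\leq\frac{C(1+\kappa+\Delta\kappa^2)}{\delta}\leq C\delta^{-3}+C\delta\kappa^2\leq C\delta^{-3}+C\delta\Delta U_k .
$$

Set $\widetilde U_k:=U_k+2(1+R(x_k))/\delta$. The last display and \eqref{withR} give $\E[\widetilde U_{k+1}\mid\F_k]\leq(1-\theta\Delta)\widetilde U_k+C\delta^{-3}$, with $\theta=\lambda-C\delta$. Proposition \ref{sampling}(b) gives $R(x_0)\leq C(1+\Delta\jb{x_0}^2)$, so $\widetilde U_0\leq(1+C\delta)v(x_0)+C/\delta$. Iterate and apply \eqref{between}. The final claim follows from Lemma \ref{bounds}(a) and (d).
\end{proof}

\subsection{Necessity of the Budget}\label{sec:nec}

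Fix any $\Delta>0$ and $c>0$. A \emph{zero-mean rollout controller} applies
$$
u_t=c\,\sigma_k\sum_{i=1}^{N_k}w_i\xi^i,\qquad t\in[t_k,t_{k+1}).
$$
Here $\sigma_k$ and $N_k$ are $\F_k$-measurable, the $\xi^i$ are fresh standard Gaussian vectors, and $(w_i)$ is an arbitrary random probability vector determined at $t_k$. This class contains the controllers of Theorems \ref{main} and \ref{plain} with $e_k=0$, for every choice of sample sizes. It also contains the algorithm of \cite{bb} for $g=B$, whatever its three time steps.

Let $Y_k:=\max_{j\leq k}|x_j|$. For fixed $\delta$, the smallest budget allowed by \eqref{budget} has $\sigma_k^2\log(2N_k)=O(1+Y_k^2)$. This order cannot be lowered.

\begin{theorem}\label{necessary}
Suppose a zero-mean rollout controller for \eqref{plant} satisfies $\sigma_k^2\log(2N_k)\leq\varpi(Y_k)$ from every initial state, where $\varpi$ is locally bounded and $\varpi(y)/y^2\to0$ as $y\to\infty$.
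\begin{enumerate}[label=(\alph*),nosep]
\item If \eqref{goal} holds for some $p>0$, then the flow $\Phi_t$ of $\dot x=f(x)$ satisfies $|\Phi_t(x)|\leq Ce^{-t/C}|x|+C$ for some $C>0$ and all $x$ and $t\geq0$.
\item Suppose $\varpi$ is bounded, $f(x)=Ax$, the noise is matched, $(A,B)$ is stabilisable, and $A$ has an eigenvalue with positive real part. Then, from every $x_0$, $|X_t|\to\infty$ exponentially fast with probability one.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants here may depend on the controller. The standard bound $\E\max_{i\leq N}|\xi^i|^2\leq C\log(2N)$ gives $\E[|u_{t_k}|^2\mid\F_k]\leq C\varpi(Y_k)$.

(a) For each $a>0$ the last expression is at most $aY_k^2+C_a$. Fix $t$. Gronwall's inequality with $a=1$ gives $\E\sup_{s\leq t}|X_s|^2\leq C_t\jb{x_0}^2$. A second application gives
$$
\E|X_t-\Phi_t(x_0)|^2\leq C_t\,a\jb{x_0}^2+C_{t,a}.
$$
Hence $\|X_t-\Phi_t(x_0)\|_2=o(|x_0|)$ as $|x_0|\to\infty$. By Jensen's inequality we may assume $p\leq1$ in \eqref{goal}. Then
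$$
|\Phi_t(x_0)|^p\leq\E|X_t|^p+\E|X_t-\Phi_t(x_0)|^p\leq\big(\beta_1e^{-\vartheta t}+o(1)\big)|x_0|^p .
$$
For one sufficiently large $t$ we therefore have $|\Phi_t(x)|\leq\frac12|x|+C$ for all $x$. Iterating this bound proves the claim.

(b) Take $z\neq0$ with $z^*A=\alpha z^*$ and $\operatorname{Re}\alpha>0$. Stabilisability gives $z^*B\neq0$, and we may take $g=B$. Since the conditional second moments of the inputs are bounded,
$$
e^{-\alpha t}z^*X_t=z^*x_0+\int_0^te^{-\alpha s}z^*B\,(u_s\,ds+d\Wp_s)
$$
converges almost surely to a limit $L$. Moreover $\E[\,|e^{\alpha t_k}L-z^*x_k|\mid\F_k]\leq C_1$ for a constant $C_1$. By Markov's inequality, $\PP(L\neq0\mid\F_k)\geq\frac12$ on the event $\{|z^*x_k|\geq2C_1\}$.

Given $\F_k$ and the input, $z^*x_{k+1}$ is a constant plus a nonzero centred Gaussian variable of fixed law. By the symmetry of this law, $\PP(|z^*x_{k+1}|\geq2C_1\mid\F_k)\geq p_0$ for a constant $p_0>0$. Thus $\PP(L\neq0\mid\F_k)\geq p_0/2$ for every $k$. L\'evy's zero-one law gives $L\neq0$ almost surely.
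\end{proof}

The plants in (b) satisfy the condition of Proposition \ref{verify}(b). So for each of them every fixed $N$ fails at fixed $\sigma$, while some fixed $N$ succeeds with scaled rollouts and a long enough horizon.

We end by showing that $B$ cannot be replaced by an arbitrary smooth, bounded, Lipschitz matrix $h(x)$. Take $n=m=2$, $f=0$ and $g=I$, and let $h(x)$ be the rotation through the angle $x^{(1)}$, the first coordinate of $x$. The noise is matched. With $\ell=\phi=\frac12|x|^2$, exact RHC gives $dX=-X\,dt+d\Wp$. Under a held input $u$, however, $X^{(1)}$ has drift $|u|\cos(X^{(1)}+\alpha)$ for some angle $\alpha$. Let $P$ be a primitive of $4(\cos)_+^2$. Then $P(s)-s$ and $P''$ are bounded, and $P'\cos\geq0$. It\^o's formula for $P(X^{(1)}+\alpha)$ gives $\E[x^{(1)}_{k+1}\mid\F_k,u]\geq x^{(1)}_k-C$. If \eqref{goal} held with $p=2$, we would have $\E x_k^{(1)}\geq x_0^{(1)}-Ck$. Fixing a large $k$ and letting $x_0\to\infty$ along the first axis contradicts \eqref{goal}. Hence no controller with a fixed holding period achieves the mean-square bound for this plant.

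\section{Concluding Remarks}

For the plants considered here, global exponential stability of path integral control with zero-mean rollouts is governed by the growth of $\sigma^2\log N$. Under Assumption \ref{ass}, quadratic growth in the state is enough, and it may be supplied through the sample size or through the rollout noise. Subquadratic growth is not enough unless the drift is already stable. Warm starts and feedback proposals lie outside this lower bound.

The fixed budget $\exp(C\delta^{-6})$ is very large, and we do not claim that its dependence on $\delta$ is optimal. Our estimates concern the state and not the control effort: a resampled input has size about $\sigma/\sqrt\Delta$, and input constraints are not treated. We do not know whether resampling can be dropped from Corollary \ref{fixed}, or whether the ultimate bound in Theorem \ref{plain} can be made independent of $\Delta$. It would also be useful to identify the state-dependent input matrices for which the theory persists.

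\section*{Appendix: Proof of Lemma \ref{bounds}}

Let $\|\omega\|$ be the supremum norm on $[0,t]$, and put $\Lambda(\omega):=1+|x|+\|\omega\|$. Apply Gronwall's inequality to $Z$ and to its first two variational equations. Uniformly in $\Delta\in[0,1]$, this gives $\|Z\|\leq C\Lambda$, $\|\partial_xZ\|+\|\partial_{xx}Z\|\leq C$ and $\|Z(\omega)-Z(\omega')\|\leq C\|\omega-\omega'\|$. Consequently
\begin{equation}\label{path}
0\leq S_t\leq C\Lambda^2,\qquad |\nabla_xS_t|+|\nabla^2_xS_t|\leq C\Lambda,\qquad |S_t(x,\omega)-S_t(x,\omega')|\leq C\big(\Lambda(\omega)+\Lambda(\omega')\big)\|\omega-\omega'\| .
\end{equation}

\emph{Parts (a) and (c).} Jensen's inequality gives $0\leq V^\sigma_t\leq\E S_t\leq CM^2$. Therefore $d\Q_t/d\PP\leq\exp(CM^2/\sigma^2)$. If a random variable $Y\geq0$ satisfies $\PP(Y>a)\leq Ce^{-a^2/C}$, then
$$
\Q_t(Y>a)\leq\min\big\{1,\;C\exp(CM^2/\sigma^2-a^2/C)\big\}.
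$$
Since $M/\sigma\geq1$, integration gives $\E_{\Q_t}Y^2\leq CM^2/\sigma^2$. Taking $Y=\|W\|$ and $Y=|W_s-W_\tau|/\sqrt{|s-\tau|}$ proves (c), and also $\E_{\Q_t}\Lambda(\sigma W)^2\leq CM^2$. Differentiation under the expectation gives
$$
\nabla V^\sigma_t=\E_{\Q_t}\nabla_xS_t,\qquad \nabla^2V^\sigma_t=\E_{\Q_t}\nabla_x^2S_t-\sigma^{-2}\operatorname{Cov}_{\Q_t}(\nabla_xS_t).
$$
With \eqref{path}, this proves (a).

\emph{Part (b).} We use the Bou\'e-Dupuis formula \cite{bd} in the form proved in \cite{hw}. If $\Psi$ is a measurable functional such that $\Psi(W)$ and $e^{-\Psi(W)}$ are integrable, then
$$
-\log\E e^{-\Psi(W)}=\inf_u\E\Big[\Psi\Big(W+\int_0^\cdot u_s\,ds\Big)+\frac12\int_0^t|u_s|^2ds\Big],
$$
where $u$ ranges over square integrable, progressively measurable processes. After rescaling $u$, this gives
$$
V_t^\sigma(x)=\inf_u\E\Big[S_t\Big(x,\sigma W+\int_0^\cdot u_s\,ds\Big)+\frac12\int_0^t|u_s|^2ds\Big].
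$$
In particular, $V^1_t=v_t$ for $\Delta=0$. By (a), the infima for $\sigma$ and $\sigma'$ may both be restricted to controls with $\E\int_0^t|u|^2\leq C(|x|+\sigma+\sigma')^2$. For each such control, \eqref{path} shows that the two costs differ by at most $C|\sigma-\sigma'|(|x|+\sigma+\sigma')$. This is the first bound.

For the second, take $\sigma=1$ and a control with $\E\int_0^t|u|^2\leq C\jb x^2$. Let $X$ and $Z$ be the resulting paths for the step sizes $0$ and $\Delta$. Then $\E\|X\|^2+\E\|Z\|^2\leq C\jb x^2$ and $\E|X_s-X_{[s]}|^2\leq C\Delta\jb x^2$. Gronwall's inequality gives $\|Z-X\|\leq C\int_0^t|X_s-X_{[s]}|ds$. The two expected costs therefore differ by at most $C\sqrt\Delta\jb x^2$.

\emph{Part (d).} Along any controlled path of the design model, and for every $s\leq T$,
$$
|x|\leq|X_s|+C\int_0^T(1+|X_\tau|+|u_\tau|)\,d\tau+C\sup_{\tau\leq T}|W_\tau| .
$$
Square this, average over $s\in[0,T]$ and take expectations. Since $\ell(x)\geq c_\ell|x|^2$, we get $|x|^2\leq C\big(1+\E\int_0^T(\ell(X_s)+\frac12|u_s|^2)ds\big)$. Taking the infimum over $u$ proves (d). \qed

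\end{document}
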